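# IDENTIFICATION AND OPTIMAL ESTIMATION FROM FAMILY TOTALS OF A SINGLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study family totals whose terms consist of i.i.d. individual components and an independent common component, both of unknown distribution. Linton and Whang (2002) separate the two by comparing families of different sizes, which requires size to be exogenous. We show that one size suffices for identification when the individual component has lighter than Gaussian tails and the common component has all exponential moments and satisfies a generic condition. Both distributions may therefore vary freely with family size. We then find exact minimax rates for smooth densities that are bounded below on unknown intervals and whose Laplace transforms have simple, separated zeros. If the zeros of the two transforms also stay apart, the individual density can be estimated as fast as if the distribution of the common component were known, and a smooth regression function slightly more slowly. If they may collide, the minimax squared risk for the density is never of smaller order than $n^{-1/3}$.

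Keywords: Aggregated data; blind deconvolution; endogenous family size; identification; minimax rate.

JEL Nos.: C13, C14, C24.

## 1 INTRODUCTION

Surveys often record consumption or income only for a whole household, although the distributions and relationships of interest concern individuals. Members of a household also resemble one another. Dispersion among the totals may thus come from differences between households or from differences within them, and the two explanations imply different individual distributions.

Linton and Whang (2002) gave a nonparametric treatment of this problem with an additive family effect. They remove the effect by comparing two family sizes, taking its distribution to be symmetric or parametric. The comparison is valid only if the latent distributions are the same in small and large families. They regard this as their most doubtful assumption, and suggest that relaxing it calls for a model of family size. The suggestion is natural, since a single size provides one observable distribution from which to find two unknown ones.

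We show that, under tail conditions and outside an exceptional set of family effects, no such model is needed. For families of size $r$, the Laplace transform of the total has the form $\phi^r\psi$, where $\phi$ belongs to the individual component and $\psi$ to the family effect. Every complex zero of $\phi$ appears $r$ times in the product, whereas the zeros of $\psi$ are generically simple. Multiplicity therefore reveals which zeros belong to $\phi$, and these determine $\phi$ when the individual component has lighter than Gaussian tails. For variables with a known bound, we obtain a consistent estimator without any smoothness assumption.

Sampling error destroys multiple zeros, so one might expect this argument to give only very slow rates. In fact it can give polynomial ones. Suppose that both components have densities of Sobolev smoothness $s\ge2$, bounded below on unknown intervals, and that each transform has simple, separated zeros. We prove that the minimax squared risks have the following orders. The regression result also needs smooth conditional means and bounded conditional second moments.

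| Zeros of $\phi$ and $\psi$ | Target | Minimax risk |
|---|---|---|
| stay apart (the generic case) | density | $n^{-(2s+2)/(2s+2r+1)}$ |
| stay apart | regression | $n^{-(2s+1)/(2s+2r)}$ |
| may collide | density | $n^{-\min\{1/3,\ (2s+2)/(6s+2r-1)\}}$ |

The first rate cannot be improved even when the distribution of the family effect is known.

Meister (2007), Delaigle and Zhou (2015) and Duval and Kappus (2017) develop the theory for sums of i.i.d. terms with a nonvanishing characteristic function and no family effect. Several of our tools come from elsewhere. Lane and Bates (1987) use zero sets to separate the factors of a multidimensional convolution. Gassiat, Le Corff and Lehéricy (2022) identify a light-tailed multivariate signal in unknown noise with independent blocks, at logarithmic rates. Belomestny and Goldenshluger (2021) use the Laplace transform to handle the zeros of a known error law. Kahan (1972) observed that a root of known multiplicity can be well conditioned, and Delves and Lyness (1967) locate zeros by contour integrals. Our interpolation formula adapts the one for functions of sine type in Levin (1996).

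Section 2 contains the model, the identification theorem and the consistent estimator. Section 3 gives the minimax rates, and Section 4 concludes. Proofs are in the appendix.

We write $\langle z\rangle=1+|z|$ and $\mathcal Lv(z)=\int e^{zx}v(x)dx$. Area measure on $\mathbb C$ is $dA$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

## 2 MODEL SPECIFICATION AND ESTIMATION

Given that family $i$ has $r$ members, let

$$Y_{ij}=Y_{0ij}+\eta_i,\qquad X_{ij}=X_{0ij}+\varepsilon_i,\qquad j=1,\dots,r, \tag{1}$$

where the pairs $(Y_{0ij},X_{0ij})$ are i.i.d. and independent of $(\eta_i,\varepsilon_i)$. We normalize their mean to zero. The distributions of both components may depend on $r$ in any way. We therefore fix $r\ge2$ and use only the totals of $n$ independent families of that size,

$$\overline Y_i=\sum_{j=1}^rY_{ij},\qquad \overline X_i=\sum_{j=1}^rX_{ij},\qquad i=1,\dots,n. \tag{2}$$

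The targets are the law of an individual pair $(Y,X)$, the density $f_X$, and the regression function $m(x)=E(Y|X=x)$.

### 2.1 Identification

Let $F$ be the law of $(Y_0,X_0)$ and $G$ that of $(r\eta,r\varepsilon)$, so that the totals have law $F^{*r}*G$. For a unit vector $u\in\mathbb R^2$ and $z\in\mathbb C$, put $F_u(z)=\int\exp(zu^Tv)F(dv)$, and define $G_u$ likewise.

**Assumption A:**

(i) $F$ has mean zero, and $\int e^{c|v|^2}F(dv)<\infty$ for every $c>0$.

(ii) $\int e^{c|v|}G(dv)<\infty$ for every $c>0$.

(iii) For almost every $u$, the entire function $G_u$ has no zero of multiplicity $r$ or more.

**Theorem 1** *(a) If $(F,G)$ and $(\widetilde F,\widetilde G)$ satisfy Assumption A and $F^{*r}*G=\widetilde F^{*r}*\widetilde G$, then $F=\widetilde F$ and $G=\widetilde G$.*

*(b) Let $G^0$ satisfy A(ii), and let $G^1$ satisfy A(ii) and A(iii). Then $(1-t)G^0+tG^1$ satisfies A(iii) for almost every $t\in[0,1]$.*

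REMARKS. 1. Part (b) is the sense in which A(iii) is generic. The condition holds for normal laws, for uniform laws on rectangles, and for laws with at most $r$ support points. Characteristic functions are allowed to vanish.

2. Both thresholds in the assumption are sharp. In A(i), "every $c$" cannot be replaced by "some $c$", because a normal summand can be moved between $F$ and $G$. In A(iii), multiplicity $r$ cannot be admitted. For example, let $F$ be uniform on a square and let $\delta_0$ be the point mass at zero. Then $(F,\delta_0)$ and $(\delta_0,F^{*r})$ give the same totals.

3. Suppose that family size $R$ is random with finite mean, and that Assumption A holds for each size $r\ge2$. The law of a randomly chosen individual is the mixture of the size-specific laws with weights $r\Pr(R=r)/ER$, so it is identified. Exogeneity of family size becomes an overidentifying restriction.

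### 2.2 A Consistent Estimator

Suppose that $F$ and $G$ are supported in a known ball. Let $d$ be the $L^2(e^{-|t|^2}dt)$ distance between characteristic functions, and let $P_n$ be the empirical law of the totals. Consider all pairs $(F',G')$ on the ball such that $F'$ has mean zero and $d(F'^{*r}*G',P_n)\le n^{-1/3}$. Among them, let $(\widehat F,\widehat G)$ maximize

$$S(F')=\int_{|u|=1}\int_{\mathbb C}\log|F'_u(z)|\,e^{-|z|^2}dA(z)\,du. \tag{3}$$

If there is no such pair, the choice is arbitrary. By Jensen's formula $S$ is a weighted count of zeros, so the estimator assigns as many zeros to the individual component as the data permit.

**Theorem 2** *If $F$ and $G$ are supported in the given ball and satisfy Assumption A, then $(\widehat F,\widehat G)$ converges weakly to $(F,G)$ in probability.*

The implied law of $(Y,X)$ is then consistent too. No estimator is uniformly consistent under these conditions alone, since by Theorem 1(b) the rival pair in Remark 2 is a total variation limit of pairs satisfying Assumption A. Rates require quantitative conditions.

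## 3 ASYMPTOTIC PROPERTIES

Let $f$ and $g$ be the densities of $X_0$ and $r\varepsilon$, and define

$$q(x)=E(Y_0|X_0=x)f(x),\qquad w(x)=E(r\eta|r\varepsilon=x)g(x).$$

Write $\phi,\psi,\gamma,\chi$ for $\mathcal Lf,\mathcal Lg,\mathcal Lq,\mathcal Lw$. By independence,

$$\Phi(z):=Ee^{z\overline X}=\phi^r\psi,\qquad \Gamma(z):=E\overline Ye^{z\overline X}=r\phi^{r-1}\gamma\psi+\phi^r\chi. \tag{4}$$

The corresponding sample averages are denoted by $\Phi_n$ and $\Gamma_n$. With the notation $v_r(x)=rv(rx)$, the targets are given by

$$f_X=f*g_r,\qquad mf_X=q*g_r+r^{-1}f*w_r. \tag{5}$$

Fix an integer $s\ge2$ and constants $M\ge1$ and $0<\kappa\le1/2$. For an interval $I$, let $\mathcal H(I)$ be the set of real functions that vanish off $I$ and have norm at most $M$ in the Sobolev space $H^s(I)$.

**Assumption B:**

(i) There are intervals $I_f,I_g\subset[-M,M]$ such that $f\in\mathcal H(I_f)$ and $g\in\mathcal H(I_g)$. Each density is at least $1/M$ on its interval, and $\int xf(x)dx=0$.

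(ii) The zeros of $\phi$ are simple and at least $\kappa$ apart. The same is true of $\psi$.

The intervals are unknown. Lemma 7 provides a constant $H=H(s,M)$ such that all these zeros lie in the strip $|\operatorname{Re}z|<H$. For $\nu\in\{1,3\}$, put

$$K=n^{1/\{\nu(2s-1)+2r+2\}},\qquad \mathcal R=\{z:|\operatorname{Re}z|\le H+2,\ |\operatorname{Im}z|\le K+2\},$$

$$D_\nu(v)=\int_{\mathcal R}\langle z\rangle^{-4}\left\{\langle z\rangle^{r+1}|v(z)|\right\}^{2/\nu}dA(z). \tag{6}$$

We use $\nu=1$ in Case I and $\nu=3$ in Case II. Our estimators minimize continuous criteria over compact sets, so measurable versions exist. The positive constants $C$ and $c$ depend only on $(r,s,M,\kappa)$ and on the kernel introduced below. The lower bounds hold for all large $n$, provided $M$ exceeds a constant $M_0(r,s)$.

### 3.1 Case I: Zeros That Stay Apart

**Assumption C:** Every zero of $\phi$ is at distance at least $\kappa$ from every zero of $\psi$.

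**Proposition 3** *Among pairs of strictly positive $H^s$ densities on two given compact intervals, those that satisfy B(ii) and C for some $\kappa>0$ contain an open dense set.*

#### 3.1.1 Density Estimation

Let $(\widehat f,\widehat g)$ minimize $D_1\{\Phi_n-(\mathcal Lf')^r\mathcal Lg'\}$ over all pairs of densities $(f',g')$ satisfying Assumptions B and C. Put $\widehat f_X=\widehat f*\widehat g_r$.

**Theorem 4** *Under Assumptions B and C, (a)*

$$E\|\widehat f_X-f_X\|^2\le Cn^{-(2s+2)/(2s+2r+1)},$$

*and (b) if $M\ge M_0$, the maximal risk of every estimator over this class is at least $cn^{-(2s+2)/(2s+2r+1)}$. The lower bound holds on a subclass in which $g$ and $I_f$ are known.*

REMARK. The exponent agrees formally with that of Linton and Whang (2002), on taking their $k=s+1$ and $\beta_1=1$. They assume that a sufficiently accurate estimator of the characteristic function of $\varepsilon$ is available, and none is needed here. The proof gives the same upper bound for the distribution functions of $X_0$ and $\varepsilon$.

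#### 3.1.2 Regression Estimation

**Assumption D:**

(i) $q\in\mathcal H(I_f)$, $w\in\mathcal H(I_g)$ and $\int q=0$.

(ii) $E(Y_0^2|X_0)\le M$ and $E(r^2\eta^2|\varepsilon)\le M$.

Assumption A is not imposed. The hardest part of the problem turns out to be a single number, the within-family covariance $\sigma=E(X_0Y_0)=\int xq(x)dx$, and we estimate it first. By (4),

$$\Gamma/\Phi=r\gamma/\phi+\chi/\psi, \tag{7}$$

and under Assumption C the two terms have different poles.

Let $L$ be a $C^\infty$ function on $\mathbb R$, supported in $[0,1]$, with $\int L=1$ and $\int x^jL(x)dx=0$ for $1\le j\le r+s$. Put

$$W=\mathcal LL,\qquad h=n^{-1/(2s+2r)},\qquad T=n^{1/(2s+2r-1)},\qquad \rho=\min(\kappa,1/M)/10.$$

Summing over the zeros $\widehat a$ of $\widehat\phi=\mathcal L\widehat f$ with $|\widehat a|\le T$, define

$$\widehat\sigma=-\operatorname{Re}\sum_{\widehat a}\frac1{2\pi ir}\oint_{|z-\widehat a|=\rho}\frac{\Gamma_n(z)}{\Phi_n(z)}\frac{W(hz)}{z^2}\,dz. \tag{8}$$

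We truncate $\widehat\sigma$ to $[-M^2,M^2]$, and set it to zero if an integral is undefined. Now minimize

$$D_1(\Phi_n-\widetilde\Phi)+D_1(\Gamma_n-\widetilde\Gamma)+(\widehat\sigma-\widetilde\sigma)^2 \tag{9}$$

over all $(\widetilde f,\widetilde g,\widetilde q,\widetilde w)$ satisfying B, C and D(i), where $\widetilde\Phi,\widetilde\Gamma,\widetilde\sigma$ are computed from the candidate. Let $\widehat m$ be the regression function that (5) associates with the minimizer, taken to be zero where the fitted density vanishes.

**Theorem 5** *Under Assumptions B, C and D, (a)*

$$E\|(\widehat m-m)f_X\|^2\le Cn^{-(2s+1)/(2s+2r)},$$

*and (b) if $M\ge M_0$, the maximal risk of every estimator over this class is at least $cn^{-(2s+1)/(2s+2r)}$. The lower bound holds on a subclass in which $f$ and $g$ are known.*

REMARK. The least favourable alternative moves covariance between the family and individual components. To first order it changes $m$ by a multiple of $f_X'/f_X$. If $\sigma$ were known, the proof of (a) would give the faster rate of Theorem 4.

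### 3.2 Case II: Zeros That May Collide

Assumption C fails in some simple examples, such as two uniform densities. The density is still identified, but it is harder to estimate. Define $\widehat f_X$ as before, now using $D_3$ and minimizing over all pairs satisfying Assumption B.

**Theorem 6** *Let $\alpha=\min\{1/3,\ (2s+2)/(6s+2r-1)\}$. Under Assumption B, (a)*

$$E\|\widehat f_X-f_X\|^2\le Cn^{-\alpha},$$

*and (b) if $M\ge M_0$, the maximal risk of every estimator over this class is at least $cn^{-\alpha}$.*

REMARK. We have $\alpha=1/3$ for $r=2,3$ and $\alpha<1/3$ for $r\ge4$. When an $r$-fold zero lies close to a simple one, reflecting both through their centre of mass leaves the first two power sums unchanged. Only the third shows which zero is which. A similar matching of two moments produces the error $n^{-1/6}$ in two-component mixtures; see Heinrich and Kahn (2018).

## 4 CONCLUSIONS AND EXTENSIONS

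Under Assumption A, the totals of families of one size determine the joint distribution of individual outcomes and covariates, so family size need not be exogenous. Under Assumptions B and C, ignorance of the family effect has no cost in the rate of density estimation.

The independence in (1) must still hold within each size. Our rates cover densities bounded below on intervals, and the estimators use the constants $(s,M,\kappa)$ and require nonconvex optimization. We have not treated other boundary behaviour, data-driven tuning, finite sample performance, or the regression rate in Case II.

## APPENDIX

A tilde marks a second set of parameters, and $\Delta$ marks a difference, as in $\Delta\phi=\widetilde\phi-\phi$. Unless stated otherwise, sums over $a$ run over the zeros of $\phi$. Under B(i) these satisfy $|a|\ge1/(2M)$, because $|\phi(z)-1|\le e^{M|z|}-1$.

**Proof of Theorem 1.** (a) Let $\operatorname{ord}_z$ denote the order of vanishing at $z$. For almost every $u$ and all $z$, A(iii) gives

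$$\operatorname{ord}_zF_u=\left\lfloor r^{-1}\operatorname{ord}_z(F_u^rG_u)\right\rfloor. \tag{10}$$

The same holds for the second pair. Hence $F_u/\widetilde F_u=e^k$ for an entire function $k$ with $k(0)=0$.

Since $R|v|\le R^2/(4c)+c|v|^2$, A(i) implies $\log\max_{|z|=R}|F_u|=o(R^2)$. The mean of $\log|F_u|$ on $|z|=R$ is nonnegative by Jensen's formula, so the mean of its absolute value is $o(R^2)$. This applies to $\widetilde F_u$ as well. The Taylor coefficients of $k$ therefore satisfy

$$k_jR^j=\frac1\pi\int_0^{2\pi}\operatorname{Re}k(Re^{it})e^{-ijt}dt=o(R^2),\qquad j\ge1.$$

Thus $k$ is linear, and it vanishes because both means are zero. It follows that $F_u=\widetilde F_u$ and $G_u=\widetilde G_u$ for almost every $u$. By continuity the characteristic functions agree everywhere.

(b) Fix $u$ such that $G^1_u$ has no zero of order $r$ or more. Call $t$ bad if $(1-t)G_u^0+tG_u^1$ has such a zero. If $G^0_u\equiv G^1_u$, no $t$ is bad. Otherwise the Wronskian of the two functions has only countably many zeros, and any multiple zero of a mixture is one of them. Two different mixtures cannot vanish to order $r$ at the same point, since $G^1_u$ would then do so. Hence only countably many $t$ are bad. The set of bad pairs $(t,u)$ is $\sigma$-compact, and Fubini's theorem completes the proof. ■

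**Proof of Theorem 2.** Since $Ed(P_n,F^{*r}*G)^2=O(1/n)$, the true pair is feasible with probability tending to one. It therefore suffices to consider a deterministic sequence $(F^n,G^n)$ on the ball, with $F^n$ centred, such that $(F^n)^{*r}*G^n$ converges weakly to $F^{*r}*G$ and $S(F^n)\ge S(F)$. We show that any weak limit point $(\widetilde F,\widetilde G)$ equals $(F,G)$.

The limit point gives the same totals as $(F,G)$. By (10), $\operatorname{ord}_z\widetilde F_u\le\operatorname{ord}_zF_u$ for almost every $u$ and all $z$. As $\log|F^n_u(z)|\le C|z|$, Fatou's lemma gives $S(\widetilde F)\ge S(F)$.

By Jensen's formula, the inner integral in (3) is finite and equals the sum, over the zeros $z$ counted with multiplicity, of

$$2\pi\int_{|z|}^\infty\log(t/|z|)\,te^{-t^2}dt>0.$$

So $F_u$ and $\widetilde F_u$ have the same zeros, with multiplicity, for almost every $u$. The argument following (10) now applies. ■

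The rate theorems use the following lemmas. For $I=[b_-,b_+]$, let $e_I(z)=\max(|e^{b_-z}|,|e^{b_+z}|)$. By the Cauchy–Schwarz inequality, the intervals in Assumption B have length at least $M^{-2}$.

**Lemma 7** *Let $I\subset[-M,M]$ have length at least $M^{-2}$, and let $v\in\mathcal H(I)$.*

*(a) We have $|\mathcal Lv|\le Ce_I/\langle z\rangle$ on $\mathbb C$. There is $H=H(s,M)\ge1$ such that, if $v\ge1/M$ on $I$, then $|\mathcal Lv|\ge ce_I/\langle z\rangle$ for $|\operatorname{Re}z|\ge H$.*

*(b) If $v\ge1/M$ on $I$ and the zeros of $\mathcal Lv$ are simple and form a $\kappa$-separated set $Z$, then*

$$|\mathcal Lv(z)|\ge c\min\{1,\operatorname{dist}(z,Z)\}\,e_I(z)/\langle z\rangle\qquad\text{for all }z.$$

**Proof of Lemma 7.** Two integrations by parts give

$$z\mathcal Lv(z)=v(b_+)e^{b_+z}-v(b_-)e^{b_-z}+O(e_I(z)/|z|), \tag{11}$$

uniformly in $v$. This implies (a), since one exponential dominates when $|\operatorname{Re}z|$ is large.

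Suppose that (b) fails. Then there are $v_j$ and $z_j$, with $|\operatorname{Re}z_j|\le H$, such that

$$\langle z_j\rangle|\mathcal Lv_j(z_j)|\big/\min\{1,\operatorname{dist}(z_j,Z_j)\}\to0.$$

By (a), the functions $k_j(\zeta)=\langle z_j\rangle\mathcal Lv_j(z_j+\zeta)$ are locally uniformly bounded, and $|k_j(H-\operatorname{Re}z_j)|\ge c$. A subsequence converges to an entire function $k\not\equiv0$ with $k(0)=0$. By Hurwitz's theorem and the separation of zeros, this zero is simple and is the limit of zeros $\zeta_j$ of $k_j$. Then $|k_j(0)|/|\zeta_j|\to|k'(0)|>0$, which is a contradiction. ■

In particular, $|\phi'(a)|\ge c/\langle a\rangle$. By Cauchy's estimates, each derivative of $\phi,\psi,\gamma,\chi$ is $O(1/\langle z\rangle)$ in any fixed vertical strip.

**Proof of Proposition 3.** By (11) and Rouché's theorem, the zeros of $\mathcal Lv$ of large modulus are simple and approach the points

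$$|I|^{-1}\left[\log\{v(b_-)/v(b_+)\}+2\pi ij\right],\qquad j\in\mathbb Z,$$

with one zero near each point. This holds uniformly in an $H^s$ neighbourhood of $v$. Consider the pairs for which all zeros of $\phi\psi$ are simple and the two limiting vertical lines differ. They satisfy B(ii) and C for some $\kappa$, and they form an open set.

To see that this set is dense, first mix each density with the uniform density on its interval. By the proof of Theorem 1(b) with $r=2$, all but countably many weights make the zeros of each transform simple. Then replace $g$ by the density proportional to $e^{tx}g(x)$. This translates the zeros of $\psi$ by $-t$, and all but countably many real $t$ give a pair of the required kind. ■

Let $\mathcal B=\{H+1\le\operatorname{Re}z\le H+2\}$ and $\|k\|_*^2=\int_{\mathcal B}|k|^2dA$. For $v$ supported in $[-M,M]$, define

$$N(v)=\|\mathcal Lv(z)/z\|_*,\qquad V(x)=\int_x^\infty v.$$

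On $\mathcal B$ we have $\mathcal LV=\mathcal Lv/z$, and $V$ is constant to the left of $-M$. Plancherel's theorem therefore gives $N(v)\asymp\|V\|_{L^2[-M-1,M]}$.

**Lemma 8** *Let $Z$ be a $\kappa$-separated subset of $\{|\operatorname{Re}z|\le H+1\}$, and let $I_*=[-(r+1)M,(r+1)M]$. (a) For $v$ supported in $I_*$ and square summable $(c_a)$,*

$$\sum_{a\in Z}|\mathcal Lv(a)|^2\le C\|v\|^2,\qquad \int_{I_*}\Big|\sum_{a\in Z}c_ae^{ax}\Big|^2dx\le C\sum_{a\in Z}|c_a|^2.$$

*(b) If $Z\subset\{|\operatorname{Re}z|\le H\}$, then $\|\sum_{a\in Z}c_a/(z-a)\|_*^2\le C\sum_{a\in Z}|c_a|^2$.*

**Proof of Lemma 8.** The first bound is the Plancherel–Pólya inequality. To prove it, bound $|\mathcal Lv(a)|^2$ by its mean over the disc of radius $\kappa/2$, add over these disjoint discs, and apply Plancherel's theorem on vertical lines. The second bound is its dual.

For (b), write $(z-a)^{-1}=\int_0^\infty e^{-zx}e^{ax}dx$. By Plancherel's theorem, the left side is at most

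$$C\int_0^\infty e^{-2(H+1)x}\Big|\sum c_ae^{ax}\Big|^2dx.$$

By (a), the interval $[j,j+1]$ contributes at most $Ce^{-2j}\sum|c_a|^2$. ■

The next lemma shows that the assignment of zeros is stable. Put

$$\beta_a=\langle a\rangle^{r+1}\sup_{|z-a|\le1}|\Delta\Phi(z)|,$$

and define $\beta_a^\Gamma$ in the same way from $\Delta\Gamma$. Since $|\Delta\Phi|^{2/\nu}$ is subharmonic and the discs $|z-a|\le2$ have bounded overlap,

$$\sum_{|a|\le K}\langle a\rangle^{-4}\beta_a^{2/\nu}\le CD_\nu(\Delta\Phi). \tag{12}$$

The same inequality holds for $\beta_a^\Gamma$ and $\Delta\Gamma$.

**Lemma 9** *Let both sets of parameters satisfy Assumption B, and also Assumption C if $\nu=1$. For every zero $a$ of $\phi$, (a)*

$$|\Delta\phi(a)|\le C\beta_a^{1/\nu}/\langle a\rangle,$$

*and (b) if $\nu=1$ and both satisfy D(i), then*

$$|\Delta\gamma(a)|\le C|\Delta\phi'(a)|+C(\beta_a+\beta_a^\Gamma)/\langle a\rangle.$$

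**Proof of Lemma 9.** Both left sides are $O(1/\langle a\rangle)$, so we may assume that $\beta_a$ is below a small constant. Draw a circle about $a$, of radius $3\rho$ if $\psi$ has a zero $b$ within $2\rho$ of $a$, and of radius $\rho$ otherwise. The circle is at distance at least $\rho$ from all zeros of $\Phi$. By Lemma 7, $|\widetilde\Phi/\Phi-1|\le C\beta_a\le1/2$ on it.

By Rouché's theorem, $\Phi$ and $\widetilde\Phi$ have the same number of zeros inside, either $r$ or $r+1$. The disc has diameter less than $\kappa$, so it holds at most one zero of $\widetilde\phi$ and at most one of $\widetilde\psi$. Since $r\ge2$, it must hold a zero $\widetilde a$ of $\widetilde\phi$, and it holds a zero $\widetilde b$ of $\widetilde\psi$ exactly when the count is $r+1$.

For $j=1,2,3$, the sums of $(z-a)^j$ over the enclosed zeros of $\widetilde\Phi$ and of $\Phi$ differ by

$$-\frac{j}{2\pi i}\oint(z-a)^{j-1}\log(\widetilde\Phi/\Phi)\,dz=O(\beta_a). \tag{13}$$

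If the count is $r$, as it always is under Assumption C, then $j=1$ gives $|\widetilde a-a|\le C\beta_a$.

If the count is $r+1$, put $d=a-b$ and $z_0=(ra+b)/(r+1)$. The second and third power sums about $z_0$ are

$$\frac{r}{r+1}d^2\qquad\text{and}\qquad-\frac{r(r-1)}{(r+1)^2}d^3.$$

Hence (13) shows that $\Delta z_0$, $\Delta(d^2)$ and $\Delta(d^3)$ are $O(\beta_a)$. The identity

$$(\widetilde d-d)^3=4(\widetilde d^{\,3}-d^3)-3(\widetilde d+d)(\widetilde d^{\,2}-d^2)$$

gives $|\Delta d|\le C\beta_a^{1/3}$. As $a=z_0+d/(r+1)$, we obtain $|\widetilde a-a|\le C\beta_a^{1/3}$.

In either case $|\Delta\phi(a)|=|\widetilde\phi(a)-\widetilde\phi(\widetilde a)|\le C|\widetilde a-a|/\langle a\rangle$, which proves (a).

For (b), integrate (7) around the circle for each set of parameters. This gives

$$\widetilde\gamma(\widetilde a)/\widetilde\phi'(\widetilde a)=\gamma(a)/\phi'(a)+O(\beta_a+\beta_a^\Gamma).$$

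The ratio $\gamma(a)/\phi'(a)$ is bounded. Multiply by $\widetilde\phi'(\widetilde a)$, and replace $\widetilde a$ by $a$ at a cost of $O(\beta_a/\langle a\rangle)$. The result is

$$\Delta\gamma(a)=\Delta\phi'(a)\,\gamma(a)/\phi'(a)+O\{(\beta_a+\beta_a^\Gamma)/\langle a\rangle\}.\qquad ■$$

We next pass from values at the zeros to whole functions.

**Lemma 10** *Let $f$ satisfy Assumption B. Let $I,\widetilde I\subset[-M,M]$ have length at least $M^{-2}$, with corresponding endpoints at most $\delta\le M^{-2}/4$ apart. Let $v=\widetilde u-u$, where $u\in\mathcal H(I)$ and $\widetilde u\in\mathcal H(\widetilde I)$.*

*(a) We have $\sup_{I\cap\widetilde I}|V|\le CN(v)^{1-1/(2s+2)}$, and for every $\theta>0$,*

$$\sum_{|a|>K}\Big|\frac{\mathcal Lv(a)}a\Big|^2+\int_{\mathcal B\setminus\mathcal R}\Big|\frac{\mathcal Lv}z\Big|^2dA\le\theta N(v)^2+C\frac{\delta^2}K+C_\theta K^{-2s-2}.$$

*(b) If $I=I_f$, $|\widetilde I|\le|I|$ and $\int v=0$, then with $b=\int xv(x)dx$,*

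$$N(v)^2\le C\Big\{\sum_a|\mathcal Lv(a)/a|^2+b^2+\delta^3\Big\}.$$

**Proof of Lemma 10.** (a) The interval $I_0=I\cap\widetilde I$ has length at least $M^{-2}/2$, and $V$ is bounded in $H^{s+1}(I_0)$. The Gagliardo–Nirenberg inequalities give the bound on $\sup|V|$, and also $\|v1_{I_0}\|\le CN(v)^{1-1/(s+1)}$. The rest of $v$ has $L^1$ norm $O(\delta)$. By Lemma 8(a) and Plancherel's theorem, the left side is at most

$$CK^{-2}N(v)^{2-2/(s+1)}+C\delta^2/K.$$

Young's inequality completes the proof of (a).

(b) Choose $|\lambda|\le\delta$ with $\widetilde I+\lambda\subset I$, and put

$$\Psi=e^{\lambda z}\mathcal L\widetilde u-(1+\lambda z)\mathcal Lu=e^{\lambda z}\mathcal Lv+\Psi_1,\qquad\Psi_1=(e^{\lambda z}-1-\lambda z)\mathcal Lu.$$

Then $\Psi(0)=0$, $\Psi'(0)=b$ and $|\Psi|\le Ce_I$. By Lemma 7(b), $\Psi/(z^2\phi)=O(1/|z|)$ as $z\to\infty$ outside the discs $|z-a|<\rho$. Cauchy's formula on large circles, indented around these discs, yields

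$$\frac{\Psi(z)}{z^2\phi(z)}=\frac bz+\sum_a\frac{\Psi(a)}{a^2\phi'(a)(z-a)}.$$

Since $|z\phi|\le C$ on $\mathcal B$ and $|a\phi'(a)|\ge c$, Lemma 8(b) gives

$$\|\Psi/z\|_*^2\le Cb^2+C\sum_a|\Psi(a)/a|^2.$$

In the strip $|\operatorname{Re}z|\le H+2$, we have $|e^{\lambda z}|\asymp1$ and $|\Psi_1/z|\le C\min(\delta^2,\delta/|z|)$. The square of the last bound has integral over $\mathcal B$, and sum over the zeros, of order $\delta^3$. This proves (b). ■

**Lemma 11** *(a) Under the conditions of Lemma 9(a),*

$$N(\Delta f)^2+N(\Delta g)^2+\|\Delta f_X\|^2\le C\{D_\nu(\Delta\Phi)+K^{-2s-2}\}.$$

*(b) Under the conditions of Lemma 9(b),*

$$\|\Delta(mf_X)\|^2\le C\{D_1(\Delta\Phi)+D_1(\Delta\Gamma)+(\Delta\sigma)^2+K^{-2s-2}\}.$$

**Proof of Lemma 11.** Put $N_1=N(\Delta f)+N(\Delta g)$ and $N_2=N(\Delta q)+N(\Delta w)$. All factors in (5) have bounded support and bounded variation. Integration by parts in the convolutions gives $\|\Delta f_X\|\le CN_1$ and $\|\Delta(mf_X)\|\le C(N_1+N_2)$. It remains to bound $N_1$ and $N_2$.

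The pairs satisfying Assumption B form a compact subset of $L^1\times L^1$, by the Sobolev embedding and Hurwitz's theorem. The proof of Theorem 1(a) shows that $\Phi$ determines the pair. Hence, for any fixed $N_0>0$, the inequality $N_1\ge N_0$ forces $D_\nu(\Delta\Phi)\ge c(N_0)$ for all $K\ge1$. Both assertions are then trivial. We may thus assume that $N_1\le N_0$, with $N_0$ as small as we wish. By symmetry we may also assume that $|I_{\widetilde f}|\le|I_f|$.

Let $\delta$ be the largest distance between corresponding endpoints of the supports of $f$ and $\widetilde f$, or of $g$ and $\widetilde g$. The lower bound on the densities gives $N_1^2\ge c\min(\delta,1)^3$, so $\delta\le M^{-2}/4$ for small $N_0$. At the relevant endpoint of the intersection of the supports, the two distribution functions differ by at least $\delta/M$. Lemma 10(a) now gives $\delta\le CN_1^{1-1/(2s+2)}$. Since $s\ge2$,

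$$\delta^3\le CN_1^{5/2},\qquad\delta^2/K\le\theta N_1^2+C_\theta K^{-2s-2}. \tag{14}$$

(a) Apply Lemma 10(b) to $\Delta f$, for which $b=0$. Bound the terms with $|a|\le K$ by Lemma 9(a) and (12), and the others by Lemma 10(a) and (14). This gives

$$N(\Delta f)^2\le C\{D_\nu(\Delta\Phi)+\theta N_1^2+N_1^{5/2}\}+C_\theta K^{-2s-2}. \tag{15}$$

The identity $\phi^r\Delta\psi=\Delta\Phi-\widetilde\psi\,\Delta(\phi^r)$ and Lemma 7(a) give, on $\mathcal B$,

$$|\Delta\psi|\le C\langle z\rangle^r|\Delta\Phi|+C|\Delta\phi|.$$

Also $\langle z\rangle^{r+1}|\Delta\Phi|$ is bounded there, so its square is at most a constant times its power $2/\nu$. Integrate $|\Delta\psi/z|^2$ over $\mathcal B\cap\mathcal R$, and use Lemma 10(a) on the rest of $\mathcal B$. We find that $N(\Delta g)^2$ obeys a bound of the form (15). Add the two bounds, and take $\theta$ and $N_0$ small enough to absorb the terms in $N_1$.

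(b) Apply Lemma 10(b) to $\Delta q$, for which $b=\Delta\sigma$. The tail integral $V$ of $\Delta f$ has compact support, and $\Delta\phi'=\mathcal LV+z\mathcal L(xV)$. Lemma 8(a) therefore gives $\sum_a|\Delta\phi'(a)/a|^2\le CN_1^2$. By Lemma 9(b), Lemma 10(a), (12) and (14),

$$N(\Delta q)^2\le C\{D_1(\Delta\Phi)+D_1(\Delta\Gamma)+(\Delta\sigma)^2+N_1^2+\theta N_2^2\}+C_\theta K^{-2s-2}.$$

On $\mathcal B$, (4) gives

$$|\Delta\chi|\le C\{\langle z\rangle^r|\Delta\Gamma|+|\Delta\phi|+|\Delta\psi|+|\Delta\gamma|\}.$$

As before, $N(\Delta w)^2$ obeys a bound of the same form as $N(\Delta q)^2$. Add the bounds, absorb $\theta N_2^2$, and use (a). ■

**Proof of Theorems 4(a) and 6(a).** We have $D_\nu(v+v')\le2D_\nu(v)+2D_\nu(v')$, and the true pair is feasible. Hence the fitted transform $\widehat\Phi$ satisfies $D_\nu(\widehat\Phi-\Phi)\le4D_\nu(\Phi_n-\Phi)$.

The variables $e^{z\overline X_i}$ are bounded in each vertical strip, so $E|\Phi_n-\Phi|^j\le C_jn^{-j/2}$ there for all $j>0$. By Minkowski's inequality, for $j\ge1$,

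$$\{ED_\nu(\Phi_n-\Phi)^j\}^{1/j}\le C_jn^{-1/\nu}\int_0^{K+2}\langle t\rangle^{2(r+1)/\nu-4}dt.$$

The right side has the following orders:

- $n^{-1}K^{2r-1}=K^{-2s-2}$ if $\nu=1$;
- $n^{-1/3}$ if $\nu=3$ and $r\le3$;
- $n^{-1/3}K^{(2r-7)/3}=K^{-2s-2}$ if $\nu=3$ and $r\ge4$.

Lemma 11(a) gives both results. In Case I it also gives, for every $j\ge2$,

$$EN(\widehat f-f)^j\le C_jK^{-(s+1)j}.\qquad ■ \tag{16}$$

The lower bounds use the following form of Assouad's lemma; see Tsybakov (2009, Theorem 2.12). Consider laws indexed by $\xi\in\{-1,1\}^J$. Suppose that laws differing in one coordinate have chi-square divergence $O(1/n)$. Suppose also that the squared $L^2$ distance between any two targets is at least $\alpha_n$ times the number of differing coordinates. Then every estimator based on $n$ observations has maximal risk at least $cJ\alpha_n$.

**Proof of Theorems 4(b) and 6(b).** *Construction.* Let $U(z)=2\sinh(z/2)/z$, the transform of the uniform density on $[-1/2,1/2]$. Its zeros are $2\pi ij$ for integers $j\ne0$. In Case I let $\psi_0(z)=U(z+1)/U(1)$, the transform of the density $g_0\propto e^x$ on the same interval. In Case II let $\psi_0=U$.

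Put $Q=2r(s+2)$. For an integer $J\ge1$ and $J\le k<2J$, define

$$B_k(z)=\prod_{j=1}^Q\{z-2\pi i(Qk+j)\}^{-1},\qquad\omega_k(z)=(z/J)^2\{B_k(z)+B_k(-z)\}.$$

Each $\omega_k$ is even, real on the real axis, and zero at the origin. Its poles are simple and lie at zeros of $U$, and different $\omega_k$ have different poles.

Let $d_k(z)=1+\min_\pm|z\pm2\pi iQk|$. Then

$$cJ/d_k\le\langle z\rangle\le CJd_k,\qquad|\omega_k|\le Cd_k^{2-Q},\qquad\sum_kd_k^{-2}\le C, \tag{17}$$

where the middle bound holds at distance at least $1/r$ from the poles of $\omega_k$.

Let $0<\tau\le\theta J^{1/2-s}$, with $\theta$ small and depending only on $(r,s)$. Define

$$\phi_\xi=U\prod_k(1+\tau\xi_k\omega_k),\qquad
\psi_\xi=\begin{cases}\psi_0&\text{in Case I},\\ U\prod_k(1-r\tau\xi_k\omega_k)&\text{in Case II}.\end{cases}$$

These functions are entire and of exponential type at most $1/2$. On $\operatorname{Re}z=1$, (17) gives

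$$\langle z\rangle^s|\phi_\xi-U|\le C\tau J^{s-1}\sum_kd_k^{s+1-Q}.$$

The squared integral of the right side along this line is at most $C\tau^2J^{2s-1}\le C\theta^2$. By the Paley–Wiener theorem, $\phi_\xi-U$ is the transform of a real even function on $[-1/2,1/2]$, with integral zero and $H^s$ norm $O(\theta)$. The same holds for $\psi_\xi-\psi_0$. This verifies B(i) for $M\ge M_0$.

By Lemma 7 and Rouché's theorem, for small $\theta$ the perturbations move each zero by less than $1/4$ and create no new zeros. So B(ii) holds, and Assumption C holds in Case I.

*Divergences.* We have $\Phi_\xi=U^r\psi_0\prod_kP(\tau\xi_k\omega_k)$, where $P(x)=(1+x)^r$ in Case I and $P(x)=(1+x)^r(1-rx)$ in Case II. In Case II, $P'(0)=0$. Thus $P(x)-P(-x)=O(|x|^\nu)$ in both cases. If $\xi$ and $\xi'$ differ only in coordinate $k$, then (17) gives, for $|\operatorname{Re}z|\ge1$,

$$|\Phi_\xi-\Phi_{\xi'}|\le C\tau^\nu J^{-r-1}e^{(r+1)|\operatorname{Re}z|/2}d_k^{\,r+3-Q}.$$

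Let $p_\xi$ be the density of $\overline X$. Take $x$ in its support, at distance $y>0$ from the nearer endpoint. Invert the transform along $\operatorname{Re}z=\pm(r+1)/y$, with the sign of that endpoint. Since $Q\ge2r+4$,

$$|p_\xi(x)-p_{\xi'}(x)|\le C\tau^\nu J^{-r-1}y^r.$$

Also $p_\xi(x)\ge cy^r$, since $p_\xi$ is a convolution of $r+1$ densities bounded below on $[-1/2,1/2]$. The chi-square divergence is therefore at most $C\tau^{2\nu}J^{-2r-2}$.

*Separation.* Let $z_k=2\pi i(Qk+1)$. Then $|(U\omega_k)(z_k)|\asymp1/J$. As $r$ divides $Q$, the point $z_k/r$ is at distance $2\pi/r$ from $2\pi i\mathbb Z$, and $|\psi_0(z_k/r)|\asymp1/J$. By (17),

$$\mathcal Lf_{X,\xi}(z_k)=\phi_\xi(z_k)\psi_\xi(z_k/r)=\xi_kA_k\{1+O(\tau)\},$$

where $A_k$ does not depend on $\xi$ and $|A_k|\asymp\tau J^{-2}$. By Lemma 8(a), we may take $\alpha_n=c\tau^2J^{-4}$.

The maximal risk is thus at least $c\tau^2J^{-3}$ whenever $n\tau^{2\nu}J^{-2r-2}\le1$. The choice $J=\lceil K\rceil$, $\tau=\theta J^{1/2-s}$ gives $cK^{-2s-2}$ in both cases. In Case II, the choice $J=1$, $\tau=\theta n^{-1/6}$ gives $cn^{-1/3}$. ■

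**Lemma 12** *Under Assumptions B, C and D, $E(\widehat\sigma-\sigma)^2\le Ch^{2s+1}$.*

**Proof of Lemma 12.** We may take $n$ large. For every $j$, we have $|W(hz)|\le C_j\langle hz\rangle^{-j}$ on $\operatorname{Re}z\le H+2$.

*Bias.* The function $R=\gamma/(z^2\phi)$ is $O(|z|^{-2})$ away from the zeros of $\phi$. At the origin it has at most a simple pole, with residue $\sigma$. Define

$$\ell(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=H+1}R(z)e^{zx}dz.$$

Fubini's theorem and closure of the contour to the left give

$$\int_0^1L(x)\ell(hx)dx=\sigma+\sum_a\frac{\gamma(a)W(ha)}{a^2\phi'(a)}. \tag{18}$$

The function $\ell$ is continuous and vanishes for $x\le0$. Moreover, $R(z)=\int_0^\infty e^{-zx}\ell(x)dx$ for $\operatorname{Re}z>H+1$. Let $b_+$ be the right endpoint of $I_f$, and put $f_+(x)=f(b_+-x)$ and $q_+(x)=q(b_+-x)$. The identity $R\phi=\gamma/z^2$ says that $\ell*f_+$ is the second primitive of $q_+$.

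We work on $[0,|I_f|]$, with convolutions taken over $[0,x]$. One differentiation gives $f_+(0)\ell+\ell*f_+'=\int_0^xq_+$, which shows that $\ell'$ exists and is bounded. As $\ell(0)=0$, a second differentiation gives

$$f_+(0)\ell'+\ell'*f_+'=q_+.$$

Convolution maps $H^j\times H^{\max(j,1)}$ boundedly into $H^{j+1}$, as follows by repeated use of $(u*v)'=u(0)v+u'*v$. Induction over $j=0,\dots,s-1$ shows that $\ell'$ is bounded in $H^s$. Hence $\ell(x)$ equals a polynomial of degree at most $s$ without constant term, plus $O(x^{s+1/2})$. By the moment conditions on $L$, the left side of (18) is $O(h^{s+1/2})$.

*Location of the contours.* For a small constant $\theta$, let $\Omega$ be the event that

$$\langle z\rangle^{r+1}|\Phi_n-\Phi|\le\theta\quad\text{and}\quad\langle z\rangle|\widehat\phi-\phi|\le\theta$$

whenever $|\operatorname{Re}z|\le H+1$ and $|\operatorname{Im}z|\le T+2$. By subharmonicity, the supremum of $|\Phi_n-\Phi|^j$ over this rectangle has mean $O(Tn^{-j/2})$. Also $|\widehat\phi-\phi|\le C|z|N(\widehat f-f)$ there. Since $r,s\ge2$, both $T^{r+1}n^{-1/2}$ and $T^2K^{-s-1}$ are negative powers of $n$. Markov's inequality with large $j$, together with (16), gives $\Pr(\Omega^c)=O(1/n)$. Because $\widehat\sigma$ is truncated, we need only consider $\Omega$.

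On $\Omega$, Lemma 7 and Rouché's theorem pair the relevant zeros $\widehat a$ with zeros $a$ at distance less than $\rho/4$. Furthermore, $|\Phi_n|\ge|\Phi|/2\ge c\langle a\rangle^{-r-1}$ on $\rho/2\le|z-a|\le2\rho$. We may therefore move each contour in (8) to the nonrandom circle $|z-a|=\rho$.

The sum in (8) then includes every $a$ with $|a|\le T-1$, and none with $|a|>T+1$. Since $hT$ is a positive power of $n$, the decay of $W$ makes the terms with $|a|>T-1$ in (8) and (18) $O(1/n)$ in root mean square. By (7) and (18), it remains to bound

$$\sum_{|a|\le T-1}\oint_{|z-a|=\rho}\left(\frac{\Gamma_n}{\Phi_n}-\frac\Gamma\Phi\right)\frac{W(hz)}{z^2}dz. \tag{19}$$

*Stochastic error.* Write

$$\frac{\Gamma_n}{\Phi_n}-\frac\Gamma\Phi=\Lambda+\Lambda\,\frac{\Phi-\Phi_n}{\Phi_n},\qquad\Lambda=\frac{\Gamma_n}\Phi-\frac{\Gamma\Phi_n}{\Phi^2}.$$

The contribution of $\Lambda$ to (19) is an average of i.i.d. mean zero variables $\overline Y_iA_1(\overline X_i)+A_2(\overline X_i)$. For each fixed angle $t$, the points $a+\rho e^{it}$ are $\kappa$-separated. Lemma 8(a) therefore gives

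$$\int_{I_*}(|A_1|^2+|A_2|^2)\le C\sum_a\langle a\rangle^{2r-2}\langle ha\rangle^{-2r}\le Ch^{1-2r}.$$

The density of $\overline X$ and $E(\overline Y^2|\overline X)$ are bounded. Thus this contribution has variance at most $Ch^{1-2r}/n=Ch^{2s+1}$.

The product $\Lambda(\Phi-\Phi_n)$ is a product of two centred averages, the second of which has bounded summands. Expanding its second moment gives $E|\Lambda(\Phi-\Phi_n)|^2\le C\langle z\rangle^{2r+2}/n^2$ on the circles. On $\Omega$, the remaining contribution to (19) therefore has root mean square at most

$$Cn^{-1}\sum_a\langle a\rangle^{2r}\langle ha\rangle^{-2r-2}\le Cn^{-1}h^{-2r-1}=Ch^{2s-1}\le Ch^{s+1/2}.\qquad ■$$

**Proof of Theorem 5.** (a) We have $E|\Gamma_n-\Gamma|^2\le C/n$ on $\mathcal R$. By Lemma 12, the criterion (9) at the true parameters has mean $O(K^{-2s-2}+h^{2s+1})=O(h^{2s+1})$. Let $\widetilde f_X$ be the individual density implied by the minimizer. Lemma 11 gives

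$$E\|\widetilde f_X-f_X\|^2+E\|\widehat m\widetilde f_X-mf_X\|^2\le Ch^{2s+1}.$$

Since $|\widetilde q|\le C\widetilde f$ and $|\widetilde w|\le C\widetilde g$, we have $|\widehat m|\le C$. The result follows from

$$(\widehat m-m)f_X=(\widehat m\widetilde f_X-mf_X)+\widehat m(f_X-\widetilde f_X).$$

(b) *Construction.* Let $f$ be uniform on $[-1/2,1/2]$ and let $g=g_0$. This pair satisfies B and C. Take a smooth function $\zeta$ equal to one on $(-\infty,-1/4]$ and to zero on $[1/4,\infty)$. With $L_\pm(x)=h^{-1}L(\pm x/h)$, define, for $u\in\{f,g\}$ and $0\le j\le r$,

$$\Pi_ju=(L_+')^{*j}*(\zeta u)+(L_-')^{*j}*\{(1-\zeta)u\}.$$

This is a smoothed $j$th derivative. For small $h$ it is supported in $[-1/2,1/2]$, and $|\Pi_ju|\le Ch^{-j}u$.

Let $\mu$ be the logistic density, which satisfies $|\mu^{(j)}|\le C_j\mu$. Give $(X_0,Y_0)$ and $(r\varepsilon,r\eta)$ the joint densities

$$\sum_{j=0}^r\frac{\tau^j}{j!}\Pi_jf(x)\mu^{(j)}(y)\qquad\text{and}\qquad\sum_{j=0}^r\frac{(-r\tau)^j}{j!}\Pi_jg(x)\mu^{(j)}(y).$$

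We compare $\tau=0$ with $\tau=h^{s+1/2}$. As $\tau/h\to0$, these are probability densities for large $n$, with marginals $f$ and $g$, and D(ii) holds. They have $q=-\tau\Pi_1f$ and $w=r\tau\Pi_1g$, so $\int q=0$. Moreover, $|\mathcal L\Pi_1u(it)|\le C|W(iht)|$, whence $\|\Pi_1u\|_{H^s}\le Ch^{-s-1/2}$. Thus Assumption D holds for $M\ge M_0$.

*Divergence.* With $\overline\mu=\mu^{*(r+1)}$, the totals have density $\sum_j\tau^jp_j(x)\overline\mu^{(j)}(y)$, where

$$p_j=\sum_{\substack{j_0+\dots+j_r=j\\0\le j_l\le r}}\frac{(-r)^{j_0}}{j_0!\cdots j_r!}\,\Pi_{j_0}g*\Pi_{j_1}f*\cdots*\Pi_{j_r}f.$$

The chi-square divergence from the law with $\tau=0$ is at most $C\sum_{j\ge1}\tau^{2j}\int p_j^2/p_0$. Since $|p_j|\le Ch^{-j}p_0$, the terms with $j>r$ contribute $O(h^{(2s-1)(r+1)})=O(1/n)$.

Let $1\le j\le r$. The coefficients in $p_j$ then add to $(r-r)^j/j!=0$. Within $1/8$ of the left end of the support of $p_0$, each convolution in the sum equals $(L'_+)^{*j}*p_0$. Hence $p_j$ vanishes there, and likewise near the right end. Elsewhere on its support $p_0\ge c$, so $\int p_j^2/p_0\le C\|p_j\|^2$.

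For $|t|\le1/h$ and $0\le l\le r$, the moment conditions on $L$ give

$$\mathcal L\Pi_lu(it)=(-it)^l\left\{\mathcal Lu(it)+O(|ht|^{r+1}/\langle t\rangle)\right\}. \tag{20}$$

The leading terms cancel in $\mathcal Lp_j$, leaving $|\mathcal Lp_j(it)|\le Ch^{r+1-j}$. For $|t|>1/h$ we have directly $|\mathcal Lp_j(it)|\le Ch^{-j}|t|^{-r-1}$. Therefore

$$\tau^{2j}\|p_j\|^2\le C(\tau/h)^{2j}h^{2r+1}\le Ch^{2s+2r}=C/n.$$

*Separation.* Both hypotheses have the same $f_X$, and $m=0$ when $\tau=0$. Under the alternative, (5) and (20) show that, for each fixed $t$,

$$\tau^{-1}\mathcal L(mf_X)(it)\to(1-1/r)\,it\,\phi(it)\psi(it/r).$$

By Fatou's lemma and Plancherel's theorem, $\|mf_X\|^2\ge c\tau^2=ch^{2s+1}$ for large $n$. Assouad's lemma with $J=1$ completes the proof. ■
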